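# Exact Observational Surrogates for Actions in Linear Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl [1994] conjectured that if the effect on an outcome of every single-variable action can be computed from passive observations, then so can the effect of every joint action. For nonparametric models this follows from later completeness theorems. We ask whether it survives when the mechanisms are known to be linear and Gaussian, and which other laws of this kind do. For acyclic diagrams with generic parameters, we show that any finite list of dimensionally consistent rational functions of the parameters (over $\mathbb Q$) can be made identifiable, *with nothing else revealed*, by adding variables that affect none of the original ones. Consequently, the identifiability of some effects forces that of another in all such extensions only when their values, together with the observed distribution, determine its value. The conjecture fails on an explicit diagram with fourteen nodes, and becomes true once actions on pairs are included. We also characterize the fields of functions that extensions can identify by rational formulas, and obtain an identifiable effect that has no formula in radicals.

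## 1 INTRODUCTION

Knowing the effects of two actions is one thing, and being able to derive them from passive observations is another. The paper that introduced the calculus of actions [Pearl 1994] comments on both. Its introduction points out that the distributions under actions $A$ and $B$ leave the distribution under $A\wedge B$ undetermined. Its Section 3.4 nevertheless conjectures that if $P(y|\hat x_i)$ is computable from observations for each single variable $X_i$, then $P(y|\hat x_1,\dots,\hat x_l)$ is computable too. (A hat marks a variable that is set by intervention.)

The two claims are compatible because a diagram is a coarse source of information. The assumptions that let it answer one question may force it to answer others. Galles and Pearl [1995, Lemma 1] give another law of this kind: a diagram that reveals the effect of $X$ on $Y$ also reveals the effect of $X$ on a mediator.

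The question addressed here is whether such laws persist in linear models, the traditional setting of path analysis and econometrics. Experience suggests that they should. An instrument for the effect of $X$ on $Y$, for example, is also an instrument for the effect of $X$ on each mediator.

The literature on linear identification mostly starts from a diagram and asks what it identifies. It offers sufficient graphical criteria [Brito & Pearl 2002, Foygel et al. 2012], ways of exploiting known coefficients [Chen et al. 2016], and complete algebraic procedures [García-Puente et al. 2010, Dörfler et al. 2024]. Our question runs in the opposite direction. It starts from a body of knowledge and asks whether some diagram identifies exactly that much.

We show that, for acyclic linear Gaussian models with generic parameters, the answer is yes for every finite list of rational functions over $\mathbb Q$ that respect units of measurement (Theorem 3.1). In particular, every finite collection of experimental distributions has an exact observational surrogate. For identification by rational formulas, respecting units is also necessary (Theorem 3.7).

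The closest precedent is the construction of Dörfler et al. [2024], who encode arithmetic in the equations attached to missing arcs by choosing the numerical entries of the covariance matrix. We borrow their device of copying coefficients and then multiplying the copies. The broader idea of computing with geometric constraints goes back to von Staudt and to Mnëv [1988]. In our problem, however, no number may be chosen, since the construction must work for almost all parameter values. The key idea is that a diagram can reuse its own unknown covariances as constants, and can thereby cancel every unwanted factor that the construction introduces.

Section 2 reviews linear models. Section 3 states the main theorem, works through the counterexample, and then gives the general proof and its consequences.

## 2 THE LINEAR READING OF CAUSAL NETWORKS: A REVIEW

A *diagram* $G$ has finitely many observed nodes, an acyclic set of arrows, and a set of bidirected *arcs* that stand for unobserved common causes. Two distinct nodes with no arc between them are called *detached*, whether or not an arrow joins them. A *root* is a node without parents. Every node counts as its own ancestor and descendant, and a set is *ancestral* if it contains the parents of its members.

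When the mechanisms are unrestricted, the conjecture is a short consequence of known results. The effect $P(y|\hat x)$ fails to be identifiable exactly when it has a *hedge* [Shpitser & Pearl 2006; see also Huang & Valtorta 2006, Shpitser 2023]. This is a pair of C-forests $F'\subset F$ such that $F$ meets $X$, $F'$ avoids $X$, and the two have the same sinks, all of them ancestors of $Y$ once the arrows into $X$ are removed. If $X_i\in F\cap X$, the same pair is a hedge for $P(y|\hat x_i)$. Thus a joint effect can fail to be identifiable only if a single effect does.

A *linear theory* on $G$ is a pair $\theta=(\Lambda,\Omega)$ specifying the mechanisms

$$v=\sum_{p\in \mathrm{pa}(v)}\lambda_{pv}\,p+\epsilon_v . \tag{1}$$

The disturbances are jointly Gaussian, with mean zero and positive definite covariance $\Omega=(\omega_{uv})$, and $\omega_{uv}=0$ for detached pairs. The observed covariance matrix is $\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$. We write $\langle u,v\rangle$ for its entries and extend this notation bilinearly.

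A *rival* of $\theta$ is any theory $\theta'$ on $G$ with the same $\Sigma$, including $\theta$ itself. Given candidate coefficients $\Lambda'$, put $e'_v=v-\sum_p\lambda'_{pv}p$. A rival must have $\omega'_{uv}=\langle e'_u,e'_v\rangle$, and this matrix is automatically positive definite. Rivals therefore correspond one-to-one to the solutions $\Lambda'$ of

$$\langle e'_u,e'_v\rangle=0\qquad\text{for all detached pairs } u,v \tag{2}$$

[Foygel et al. 2012; Dörfler et al. 2024, Lemma 3].

A statement holds for *generic* $\theta$ if it holds outside the zero set of some nonzero polynomial. A feature of the theory is *identifiable* if, for generic $\theta$, all rivals of $\theta$ agree on it. The rivals themselves need not be generic.

Under $do(X=x)$, a variable $Y\notin X$ is Gaussian with mean $\sum_i\beta_ix_i$. Here $\beta_i$ is the sum, over directed paths from $X_i$ to $Y$ that do not meet $X$ again, of the product of the coefficients along the path. The variance equals the pre-intervention variance of $Y-\sum_i\beta_iX_i$. Hence $P(y|\hat x)$ is identifiable exactly when the $\beta_i$ are.

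## 3 OBSERVATIONAL SURROGATES

### 3.1 PRELIMINARY NOTATION

Give each variable $v$ a formal unit $[v]$. Then $\lambda_{pv}$ has unit $[v]/[p]$, while $\omega_{uv}$ and $\langle u,v\rangle$ have unit $[u][v]$. A polynomial with rational coefficients is *homogeneous* if all its monomials have the same unit. A *quantity* is a ratio $N/D$ of homogeneous polynomials in the parameters. Direct effects, total effects and disturbance covariances are quantities. So are the regression coefficients and covariances that specify any sentence $P(y|\hat x,z)$, and their denominators can be chosen positive on all theories.

An *extension* of $G$ is a diagram $H$ obtained by adding observed nodes, with no arrow from a new node to an old one and no change among the old nodes. A theory $\theta_H$ restricts to a theory $\theta$ on $G$, with the same observational and interventional distributions over the old variables. Rivals restrict to rivals.

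We say that $H$ *imposes* a condition if, for generic $\theta_H$, restriction is a bijection from the rivals of $\theta_H$ onto those rivals of $\theta$ that satisfy the condition. An extension that imposes the empty condition is *neutral*. Successive extensions impose the conjunction of their conditions.

Throughout, **a new node is joined by an arc to every other node, old or new, unless we explicitly detach the pair.** The only new equations of the form (2) are therefore the ones we list. We write $\delta_{pv}=\lambda'_{pv}-\lambda_{pv}$.

Two facts will be used without further comment. First, $\langle u,v\rangle=0$ if $u$ and $v$ have no common ancestor and no arc joins an ancestor of one to an ancestor of the other. Second, variances and covariances of pairs joined by an arc are generically nonzero, and so is the determinant of a square block of $\Sigma$ in which every row node is joined by an arc to every column node. The second fact is seen by setting $\Lambda=0$.

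### 3.2 THE MAIN THEOREM AND THREE RULES

**Theorem 3.1** *Let $G$ be a diagram and let $f_i=N_i/D_i$, $i=1,\dots,m$, be quantities of its linear theories. Some extension of $G$ imposes the condition*

$$D_i(\theta')\neq0\quad\text{and}\quad f_i(\theta')=f_i(\theta),\qquad i=1,\dots,m .$$

In words, a theory on $G$ can be reconciled with the enlarged data exactly when it fits the original data and gets the $f_i$ right. The extension depends on $G$ and on the list of functions, but not on their values.

All our constructions rest on three ways of simplifying Eq. (2).

**Rule A** *(Idle pairs).* If $u$ and its parents are uncorrelated with $v$ and its parents, the equation for $u,v$ holds for every $\Lambda'$.

**Rule B** *(Exchange).* If $u,v$ are detached and $\mathrm{pa}(u)$ is uncorrelated with $\mathrm{pa}(v)$, their equation is equivalent to

$$\sum_{p\in\mathrm{pa}(u)}\delta_{pu}\langle p,v\rangle+\sum_{p\in\mathrm{pa}(v)}\delta_{pv}\langle p,u\rangle=0 .$$

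**Rule C** *(Ancestral sets).* If $g$ is detached from all members of an ancestral set $A$, the resulting equations are together equivalent to

$$\sum_{p\in\mathrm{pa}(g)}\delta_{pg}\langle p,u\rangle=0\qquad\text{for all }u\in A .$$

In Rule A, every term in the expansion of Eq. (2) vanishes. In Rule B the quadratic terms vanish, and we subtract the same equation written for the true coefficients. For Rule C, the expressions $e'_u$, $u\in A$, span the same space as the variables in $A$, whatever $\Lambda'$ may be. The equations thus say that $\langle e'_g,u\rangle=0$ for $u\in A$, and we subtract again.

Neither these rules nor the proof of Theorem 3.1 uses positivity. The theorem therefore also holds for *complex* theories, in which $\Omega$ is any complex symmetric matrix with the prescribed zeros. We need this only in Section 3.6.

### 3.3 EXAMPLE

**Theorem 3.2** *There is a diagram with fourteen nodes, among them $X,Z,Y$, whose linear theories have the following property. The effect on $Y$ of every single-variable action is identifiable, but $P(y|\hat x,\hat z)$ is not. Nor is $P(z|\hat x)$, although $Z$ lies on a directed path from $X$ to $Y$.*

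The diagram is given below. Each detached pair is listed once, and all other pairs are joined by arcs.

| Node | Parents | Detached from |
|---|---|---|
| $X$ | none | |
| $Z$ | $X$ | |
| $Y$ | $X,Z$ | |
| $S$ | none | $X,Y$ |
| $T$ | none | $X$ |
| $Q$ | none | $X,Z,Y,S,T$ |
| $M$ | $S,T$ | $Z,Y$ |
| $J_1$ | $S,T$ | $T$ |
| $J_2$ | $T,Y$ | $T$ |
| $J_3$ | $T,Y$ | $S$ |
| $L_1$ | $Q$ | $T$; $\;M,J_1$ |
| $L_2$ | $Q$ | $X,Z,Y,S$; $\;J_1,J_2$ |
| $L_3$ | $Q$ | $T$; $\;J_2,J_3$ |
| $L_4$ | $Q$ | $X,Z,Y,S$; $\;J_3,M$ |

Put $a=\lambda_{XZ}$, $b=\lambda_{ZY}$, $c=\lambda_{XY}$ and $\tau=c+ab$. Only $X$ and $Z$ affect $Y$. Their separate effects are $\tau$ and $b$, and their joint effect is $(c,b)$.

Rule A disposes of the pairs $(S,X)$ and $(T,X)$, the pairs in the row of $Q$, and the pairs listed before the semicolons. Fourteen equations in fifteen coefficients remain, and we solve them completely.

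**Task-1, the effect of $Z$.** Rule B for $(S,Y)$ gives $(b'-b)\langle S,Z\rangle=0$. Hence $b'=b$.

**Task-2, the loop through $M,J_1,J_2,J_3$.** Let $(v_1,v_2,v_3,v_4)=(S,T,Y,T)$. If $g$ is one of the two nodes after the semicolon in the row of $L_i$, then $v_i$ is the only parent of $g$ correlated with $L_i$. Rule B gives

$$\delta_{v_ig}=x_i\langle Q,g\rangle,\qquad\text{where } x_i=-\delta_{QL_i}/\langle v_i,L_i\rangle . \tag{3}$$

These eight equations express all coefficients into $M,J_1,J_2,J_3$ in terms of $x_1,\dots,x_4$. By Rule C, the pairs $(J_1,T)$, $(J_2,T)$ and $(J_3,S)$ then give

$$x_1\langle S,T\rangle+x_2\langle T,T\rangle=0,\qquad x_2\langle T,T\rangle+x_3\langle T,Y\rangle=0,\qquad x_3\langle S,Y\rangle+x_4\langle S,T\rangle=0 .$$

Every value of $x_1$ yields exactly one solution, and it satisfies

$$x_1\langle S,Y\rangle+x_4\langle T,Y\rangle=0 . \tag{4}$$

**Task-3, the effect of $X$.** The pairs $(M,Z)$ and $(M,Y)$ remain. Since $e'_Y+b'e'_Z=Y-\tau'X$, they say that $e'_M$ is uncorrelated with $Z-a'X$ and with $Y-\tau'X$. The parents of $M$ are uncorrelated with $X$, so the calculation behind Rule B gives

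$$(a'-a)\langle M,X\rangle=-\langle Q,M\rangle\big(x_1\langle S,Z\rangle+x_4\langle T,Z\rangle\big), \tag{5}$$

$$(\tau'-\tau)\langle M,X\rangle=-\langle Q,M\rangle\big(x_1\langle S,Y\rangle+x_4\langle T,Y\rangle\big). \tag{6}$$

Eqs. (4) and (6) yield $\tau'=\tau$.

**Task-4, the joint effect.** We have $\langle S,Z\rangle=\omega_{SZ}$, $\langle S,Y\rangle=b\,\omega_{SZ}$ and $\langle T,Y\rangle=b\langle T,Z\rangle+\omega_{TY}$. Eliminating $x_4$ from Eq. (5) gives

$$a'-a=-x_1\,\frac{\langle Q,M\rangle\,\omega_{SZ}\,\omega_{TY}}{\langle M,X\rangle\,\langle T,Y\rangle}. \tag{7}$$

All equations have now been used, and $x_1$ is still free. For generic $\theta$, both $a'$ and $c'=\tau-a'b$ range over the whole real line, while $b$ and $\tau$ stay fixed. This proves Theorem 3.2. ∎

The conclusion is unchanged if each arc is replaced by an explicit hidden Gaussian parent. When the loadings are nonzero and the private variances positive, every nearby $\Omega'$ with the prescribed zeros can be reached by adjusting one loading per arc and then the private variances. The rivals with small $x_1$ are therefore still available.

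### 3.4 THE GENERAL CONSTRUCTION

Call a node a *probe* if it has exactly one parent and that parent is a root. We write $\lambda_k$ and $\delta_k$ for the coefficient into a probe $k$ and its deviation. The proof of Theorem 3.1 has two parts. The first rewrites a polynomial as a linear expression in probes. The second imposes a linear equation on probes.

**Lemma 3.3** *Let $f$ be a homogeneous polynomial in the parameters of $G$. There is a neutral extension, with probes $k_1,\dots,k_m$, in which every rival of a generic theory satisfies*

$$f(\theta')=\alpha_0+\sum_i\alpha_i\lambda'_{k_i}. \tag{8}$$

*Each $\alpha_i$ is a ratio of homogeneous polynomials in the observed covariances, and all terms have the unit of $f$.*

**Proof.** Substituting $\omega'_{uv}=\langle e'_u,e'_v\rangle$ makes $f(\theta')$ a homogeneous polynomial in $\Lambda'$ and the covariances.

*Reading coefficients.* Let $v$ have parents $p_1,\dots,p_d$. Add a root $r$ detached from all ancestors of $v$ other than $v$ itself. These pairs are idle. Add probes $k_1,\dots,k_d$ with parent $r$, each detached from $v$. Their equations are

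$$\langle k_i,v\rangle-\lambda'_{k_i}\langle r,v\rangle-\sum_j\lambda'_{p_jv}\langle k_i,p_j\rangle=0,\qquad i=1,\dots,d. \tag{9}$$

Each determines the new coefficient $\lambda'_{k_i}$, so the extension is neutral. The matrix $(\langle k_i,p_j\rangle)$ is invertible, so Cramer's rule makes each $\lambda'_{p_jv}$ an affine function of the $\lambda'_{k_i}$. Doing this at every non-root of $G$ turns $f(\theta')$ into a polynomial in probe coefficients.

*Removing a product.* Let $u,v$ be probes, possibly equal, with parents $p_u,p_v$. Add roots $r,t$, a probe $k$ with parent $r$, and a node $g$ with parents $r,t$. Detach $r$ from $p_u,p_v$, and detach $t$ from $p_v,v,r$. These pairs are idle. Also detach the pairs $(k,u)$, $(g,v)$ and $(g,k)$, which give

$$\begin{aligned}
\lambda'_k\langle r,u\rangle&=\langle k,u\rangle-\lambda'_u\langle k,p_u\rangle,\\
\lambda'_{rg}\langle r,v\rangle&=\langle g,v\rangle-\lambda'_v\langle g,p_v\rangle,\\
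\lambda'_{tg}\langle t,k\rangle&=\langle g,k\rangle-\lambda'_k\langle g,r\rangle-\lambda'_{rg}\langle r,k\rangle+\lambda'_k\lambda'_{rg}\langle r,r\rangle .
\end{aligned}\tag{10}$$

These equations determine the three new coefficients in turn, so the extension is neutral. After the first two are substituted into the third, the coefficient of $\lambda'_u\lambda'_v$ is

$$\frac{\langle r,r\rangle\langle k,p_u\rangle\langle g,p_v\rangle}{\langle r,u\rangle\langle r,v\rangle}\neq0 .$$

Hence $\lambda'_u\lambda'_v$ is an affine function of $\lambda'_u$, $\lambda'_v$ and $\lambda'_{tg}$. Reading the coefficients of $g$ makes it an affine function of probe coefficients.

This step replaces any monomial of degree at least two in the probe coefficients by monomials of smaller degree. Finitely many repetitions give Eq. (8). Eqs. (9) and (10) are homogeneous, as are minors of $\Sigma$, so every substitution preserves units. ∎

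**Lemma 3.4** *Let $k_1,\dots,k_m$ be probes of a diagram, with repetitions allowed. Let $\mu_1,\dots,\mu_m$ be monomials in its covariances such that all $\mu_i\lambda_{k_i}$ have the same unit. For any choice of signs, some extension imposes*

$$\sum_i\pm\,\mu_i\,\delta_{k_i}=0 . \tag{11}$$

**Proof.** We may assume $m\ge1$. Let $p_i$ be the parent of $k_i$.

*Step 1: Collecting the inputs at one node.* Add roots $r,t_1,\dots,t_m$, probes $l_1,\dots,l_m$ with parent $r$, and a node $J$ with parents $t_1,\dots,t_m$. Detach $r$ from all $p_i$ and $t_i$, and detach $l_i$ from $t_j$ for $j\ne i$. These pairs are idle. Finally, detach $l_i$ from $k_i$ and from $J$. Rule B gives

$$\delta_{l_i}\langle r,k_i\rangle+\delta_{k_i}\langle p_i,l_i\rangle=0,\qquad \delta_{l_i}\langle r,J\rangle+\delta_{t_iJ}\langle t_i,l_i\rangle=0 . \tag{12}$$

These equations determine all new coefficients, so the step is neutral.

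*Step 2: Wires and junctions.* Let $A_0$ be the set of all nodes so far except $J$. It is ancestral, and we put $n=|A_0|\geq2$. Add roots $o,z_1,\dots,z_n$, and let $B=A_0\cup\{o,z_1,\dots,z_n\}$. Add a root $q$ detached from all of $B$. These pairs are idle, and $q$ remains joined to $J$. For $u,v\in B$ define

$$s_{uv}=s_{vu}=\frac{\langle u,v\rangle\langle o,o\rangle}{\langle u,o\rangle\langle v,o\rangle},\qquad\text{so that } s_{ov}=1 .$$

A *wire of type* $v\in B$ is a new probe $w$ with parent $q$, detached from all nondescendants of $v$ in $B$. Those nondescendants form an ancestral set uncorrelated with $q$ and $w$, so these pairs are idle. The *value* of the wire is

$$x_w=-\delta_w\,\langle v,o\rangle/\langle v,w\rangle .$$

Take wires $w_1,\dots,w_d$ with distinct types $v_1,\dots,v_d$, none a descendant of another, and an ancestral set $A\subseteq B$. A *junction* on these wires, *tested against* $A$, is a new node $g$ with parents $v_1,\dots,v_d$, detached from $w_1,\dots,w_d$ and from $A$.

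The only parent of $g$ correlated with $w_j$ is $v_j$, so Rule B gives $\delta_{v_jg}=x_{w_j}\langle q,g\rangle/\langle v_j,o\rangle$. This determines the coefficients into $g$. By Rule C, the remaining equations of the junction are equivalent to

$$\sum_j s_{uv_j}\,x_{w_j}=0\qquad\text{for all }u\in A. \tag{13}$$

A wire may take part in any number of junctions. Note that Eq. (13) contains no parameter that belongs to the junction or to its wires, except through the values.

*Step 3: Arithmetic.* Each operation below adds wires whose values exist and are uniquely determined, whatever the input values. Each is therefore neutral. The condition on types always holds, because $o,z_1,\dots,z_n$ are roots without children in $B$.

(a) *Transfer.* A junction on an old wire and a new one, tested against $\{o\}$, says that their values sum to zero. It moves a value to the new type and reverses its sign.

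(b) *Negation.* Transferring along the types $o,z_1,z_2,o$ turns $x$ into $-x$.

(c) *Addition.* Transfer values $x_1,x_2$ from type $o$ to types $z_1,z_2$. Form a junction on these two wires and a new wire of type $o$, tested against $\{o\}$. The new value is $x_1+x_2$.

(d) *Multiplication by $s_{z_ju}$, for $u\in A_0$.* Transfer $x$ from type $o$ to type $u$. Form a junction on this wire and a new wire of type $o$, tested against $\{z_j\}$. The new value is $s_{z_ju}\,x$.

(e) *Multiplication by $s_{uv}$, for any $u,v\in A_0$.* The set $\{u\}$ need not be ancestral, so we cannot test against it. Instead, transfer $x$ from type $o$ to type $v$. Form a junction on this wire and new wires of types $z_1,\dots,z_n$, tested against all of $A_0$. The new values $y_j$ satisfy

$$\sum_j s_{u'z_j}\,y_j=s_{u'v}\,x\qquad\text{for all }u'\in A_0 .$$

The matrix $(s_{u'z_j})$ is square and invertible, so the $y_j$ exist and are unique. By symmetry of $s$, the row $u'=u$ reads

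$$s_{uv}\,x=\sum_j s_{z_ju}\,y_j .$$

Operations (a)–(d) compute the right side on a wire of type $o$.

*Step 4: Imposing the equation.* For each $i$, add a wire $w_i$ of type $t_i$ and detach it from $J$. Rule B gives $x_{w_i}=\delta_{t_iJ}\langle t_i,o\rangle/\langle q,J\rangle$, so this addition is neutral. By Eq. (12),

$$x_{w_i}=\frac{\langle r,J\rangle}{\langle q,J\rangle}\;\nu_i\,\delta_{k_i},\qquad \nu_i=\frac{\langle t_i,o\rangle\langle p_i,l_i\rangle}{\langle r,k_i\rangle\langle t_i,l_i\rangle}.$$

The first factor is nonzero and independent of $i$, which was the purpose of Step 1. Eq. (11) is therefore equivalent to $\sum_i\pm(\mu_i/\nu_i)\,x_{w_i}=0$.

Every $\nu_i\lambda_{k_i}$ has unit $[o]/[r]$. Hence the $\mu_i/\nu_i$ all have the same unit, say $\prod_v[v]^{d_v}$. They are ratios of monomials in the covariances of $A_0\cup\{o\}$. Write $\langle u,v\rangle=s_{uv}\rho_u\rho_v$, with $\rho_v=\langle v,o\rangle/\sqrt{\langle o,o\rangle}$. Each $\mu_i/\nu_i$ then becomes the common nonzero factor $\prod_v\rho_v^{d_v}$ times a ratio of monomials in $s$.

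Cancel this factor, use $s_{ov}=1$, and clear the nonzero denominators $s_{p_il_i}$. Eq. (11) takes the form

$$\sum_i\pm\,\pi_i\,x_{w_i}=0,$$

where each $\pi_i$ is a product of numbers $s_{uv}$ with $u,v\in A_0$.

By Step 3, a neutral extension places the left side on a wire of type $o$. One last junction on that wire alone, tested against $\{o\}$, says that its value is zero. ∎

**Proof of Theorem 3.1.** By taking successive extensions, it suffices to treat one quantity.

Suppose first that $f$ is a homogeneous polynomial, and pass to the extension of Lemma 3.3. Eq. (8) holds for the true theory as well as for its rivals, so $f(\theta')=f(\theta)$ is equivalent to $\sum_i\alpha_i\delta_{k_i}=0$. Clear denominators, expand into monomials, and write integer multiples as repeated terms. The result has the form (11), and Lemma 3.4 imposes it.

For $f=N/D$, first add a new root and a probe below it, with no detachments. The coefficient $\gamma'$ of this probe is unconstrained. Now apply the polynomial case to $\gamma N$ and $\gamma D$, which imposes

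$$\gamma'N(\theta')=\gamma N(\theta),\qquad \gamma'D(\theta')=\gamma D(\theta).$$

Generically $\gamma D(\theta)\ne0$. A solution $\gamma'$ then exists exactly when $D(\theta')\neq0$ and $f(\theta')=f(\theta)$, and it is unique. ∎

### 3.5 DISCUSSION

The distinction drawn in Section 1, between knowing effects and being able to derive them, disappears for linear theories.

**Corollary 3.5** *Let $E_1,\dots,E_m$ and $E$ be sentences of the form $P(y|\hat x,z)$ over the variables of $G$. For linear theories, the following are equivalent.*

1. *$E$ is identifiable in every extension of $G$ in which $E_1,\dots,E_m$ are identifiable.*
2. *For generic $\theta$ on $G$, every rival that agrees with $\theta$ on $E_1,\dots,E_m$ agrees with it on $E$.*

**Proof.** Since rivals restrict to rivals, 2 implies 1. Conversely, apply Theorem 3.1 to the quantities that specify $E_1,\dots,E_m$. In the resulting extension these sentences are identifiable, so by 1 the sentence $E$ is too. A generic $\theta$ is the restriction of a generic $\theta_H$, because the admissible values of the new parameters form a nonempty open set. Every rival of $\theta$ that agrees on the $E_i$ lifts to a rival of $\theta_H$, and so agrees on $E$. ∎

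A valid replacement for the conjecture must therefore assume enough effects to determine the joint one. It turns out that pairs are enough.

**Proposition 3.6** *For linear theories and a single outcome $Y$, suppose that the effect on $Y$ of every action on one or two of $X_1,\dots,X_l$ is identifiable. Then $P(y|\hat x_1,\dots,\hat x_l)$ is identifiable.*

**Proof.** Discard the $X_i$ that are not ancestors of $Y$, and order the rest topologically. Let $\tau_i$ be the total effect of $X_i$ on $Y$, which is identifiable and generically nonzero. Let $\tau_{ij}$ be the total effect of $X_i$ on $X_j$.

For $i<j$, the coefficient of $x_i$ in the mean of $P(y|\hat x_i,\hat x_j)$ is $\tau_i-\tau_{ij}\tau_j$. Hence $\tau_{ij}$ is identifiable. Classifying the paths from $X_i$ to $Y$ by their last node in $\{X_1,\dots,X_l\}$ gives $\tau_i=\beta_i+\sum_{j>i}\tau_{ij}\beta_j$. This triangular system determines the joint coefficients $\beta_i$. ∎

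By Theorem 3.2, "one or two" cannot be reduced to "one".

### 3.6 RATIONAL FORMULAS AND CLOSED FORMS

We now show that the restriction on units cannot be removed. Let $\mathbb F$ be the field of rational functions over $\mathbb Q$ in the parameters of $G$. For an extension $H$ with covariance matrix $\Sigma_H$, put

$$\mathbb K(H)=\mathbb F\cap\mathbb Q(\Sigma_H).$$

These are the functions that $H$ identifies by a rational formula. A *change of units* multiplies each variable $v$ by a nonzero rational $c_v$. It acts on the parameters by $\lambda_{pv}\mapsto\lambda_{pv}c_v/c_p$ and $\omega_{uv}\mapsto c_uc_v\omega_{uv}$.

**Theorem 3.7** *A subfield $\mathbb K\subseteq\mathbb F$ equals $\mathbb K(H)$ for some extension $H$ if and only if it contains the covariances of $G$ and is closed under changes of units.*

We use a standard *fiber criterion*. Let $h,\phi_1,\dots,\phi_k$ be rational functions over $\mathbb Q$. Then $h\in\mathbb Q(\phi_1,\dots,\phi_k)$ exactly when, on some nonempty Zariski-open set of complex points, the values of the $\phi_i$ determine that of $h$. Over $\mathbb C$, this says that a dominant, generically one-to-one rational map is birational [Harris 1992, Lecture 7]. It descends to $\mathbb Q$ because an identity $U(\phi)=h\,V(\phi)$ is linear in the coefficients of the polynomials $U,V$.

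**Proof.** A change of units merely rescales the entries of $\Sigma_H$, so the conditions are necessary.

For sufficiency, we first show that $\mathbb K$ is generated by finitely many quantities. We use the ideal attached to a subfield, as in [Müller-Quade & Steinwandt 1999]. Take an indeterminate $\zeta_j$ for each parameter $\theta_j$, and let

$$\mathcal I=\{R\in\mathbb K[\zeta]:R(\theta)=0\}.$$

Let $f_1,\dots,f_m$ be the coefficients in the reduced Gröbner basis of $\mathcal I$, for a fixed monomial order. If $h=N/D\in\mathbb K$, with $N,D$ polynomials over $\mathbb Q$, then $N(\zeta)-hD(\zeta)\in\mathcal I$. So the normal form of $N(\zeta)$ is $h$ times that of $D(\zeta)$, which is nonzero. Both normal forms have coefficients in $\mathbb Q(f_1,\dots,f_m)$. Hence the $f_i$ generate $\mathbb K$.

Let a change of units act on both the coefficients and the $\zeta_j$, rescaling $\zeta_j$ as it rescales $\theta_j$. This preserves $\mathcal I$ and the set of monomials of each polynomial. By uniqueness of the reduced basis, each basis element is multiplied by the same factor as its leading monomial. Hence each $f_i$ rescales like a ratio of monomials in the parameters. Write $f_iD=N$ with polynomials $N,D$, and compare the parts that rescale alike. This exhibits $f_i$ as a ratio of homogeneous components of $N$ and $D$, so $f_i$ is a quantity.

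Now take $H$ from Theorem 3.1, in its complex form. Each $f_i$ is constant on the rivals of a generic theory, so the fiber criterion gives $\mathbb K\subseteq\mathbb K(H)$.

Conversely, let $h=U(\Sigma_H)/V(\Sigma_H)$ lie in $\mathbb F$. A generic $\theta$ lifts to a generic $\theta_H$ with $V(\Sigma_H)\neq0$. Suppose that $\theta'$ has the same covariances and the same values of the $f_i$, and that the denominators of $h$ and the $f_i$ do not vanish at $\theta'$. Then $\theta'$ lifts to a rival of $\theta_H$, so $h(\theta')=h(\theta)$. By the fiber criterion, $h\in\mathbb Q(\Sigma,f_1,\dots,f_m)=\mathbb K$. ∎

One more feature of the nonparametric calculus is lost under linearity. There, every identifiable effect has a closed form in the observed probabilities [Huang & Valtorta 2006, Shpitser & Pearl 2006]. Here, even extraction of roots may not suffice.

**Corollary 3.8** *There is a diagram whose linear parameters are all identifiable, but in which some total effect cannot be expressed by radicals in the observed covariances.*

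**Proof.** Start from the three nodes $X,Z,Y$ of Section 3.3, with their three arrows and three arcs. In this diagram every $\Lambda'$ gives a rival. Put $\xi=\tau/(ab)$ and $\eta=\xi^5+\xi$, and apply Theorem 3.1 to the quantities $a,b,\eta$.

Since $x^5+x$ is strictly increasing, a generic real theory on the extension has no rival but itself. A generic complex theory has five rivals, with distinct values of $\xi$. Thus $\mathbb L=\mathbb C(\Sigma_H)$ contains $a,b,\eta$ but not $\xi$.

Let $\mathbb E$ be the splitting field of $x^5+x-\eta$ over $\mathbb C(\eta)$. The four critical points of $x^5+x$ are simple and have distinct critical values. The Galois group is therefore transitive and generated by transpositions, so it is $S_5$.

The field of all parameters of $H$ is purely transcendental over $\mathbb C(\xi)$, because $c=ab(\xi-1)$. Consequently $\mathbb C(\eta)\subseteq\mathbb L\cap\mathbb E\subseteq\mathbb C(\xi)$. The outer extension has prime degree and $\xi\notin\mathbb L$, so $\mathbb L\cap\mathbb E=\mathbb C(\eta)$. The Galois group over $\mathbb L$ is thus still $S_5$, and neither $\xi$ nor $\tau=ab\,\xi$ lies in a radical extension of $\mathbb L$. ∎

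## 4 CONCLUSIONS

In nonparametric models, the graphical conditions that make single effects computable make joint effects computable as well. For acyclic linear Gaussian models with generic parameters, the picture is different:

1. Any finite list of experimental distributions can be traded for passive observations on additional variables, with no information about the original theory gained or lost.
2. The only implications among identifiable effects that hold in all extensions are those that already hold among their values, given the observed distribution.
3. Identifiable single effects do not guarantee identifiable joint effects, whereas single and pairwise effects together do.
4. The fields that extensions identify by rational formulas are exactly those that contain the covariances and are closed under changes of units.

These results concern what diagrams can express. They do not say that the required variables can be found in a given study. The general construction is large, and we do not claim that fourteen nodes is the smallest counterexample. Gaussianity matters as well, since with other disturbances higher moments may separate theories that share a covariance matrix.

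The practical lesson concerns the design of identification procedures. A complete procedure for linear models cannot reject a total effect merely because the effect on some mediator is unidentifiable. As Section 3.3 shows, the uncertainties along different paths may cancel exactly.
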